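# From Population to Sample: A Universal 3/4 Barrier for the Łojasiewicz Gradient Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uniform-LGI of Liu, Yang, Hayou and Li (2022) asks that $\|\nabla\mathcal L_n\|\ge c_n\mathcal L_n^{\theta}$ along the training path. For kernel regression on $n$ samples they obtain $\theta=1/2$ with $c_n=O(n^{-1/2})$. We determine how far these constants can be improved. Fix any kernel and data distribution with nonzero labels whose Gram matrices have smallest eigenvalue at least $\exp(-n^{o(1)})$; analytic kernels on a cube are also allowed. For every $\theta<3/4$, we prove that the best constant is at most $n^{2\theta-3/2+o(1)}$, with probability tending to one along a subsequence of sample sizes. Constants independent of $n$ therefore require $\theta\ge3/4$, even when the population loss decays exponentially. A linear regression example attains the bound for all $\theta$ at once. For the Laplace kernel in any dimension, the best exponent that is uniform in $n$ equals $\max\{\theta_{\mathcal D},3/4\}$, where $\theta_{\mathcal D}$ is the population exponent. The barrier extends to sufficiently wide two-layer ReLU networks.

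## 1 Introduction

A guarantee for empirical risk minimization is useful only if its constants remain under control as the sample grows. Liu et al. (2022) derive convergence rates and generalization bounds from one hypothesis, a Łojasiewicz gradient inequality (LGI) along the gradient flow path. Their generalization bound scales as $1/(c_n\sqrt n)$ for linear and kernel models. For these models they take $\theta=1/2$ and $c_n=\sqrt{2\lambda_{\min}(K)/n}$, where $K$ is the Gram matrix. This choice ignores the labels. Since the inequality is needed along only one path, an easy target might allow much better constants. We therefore ask: *which Uniform-LGI constants can a fixed learning problem have as the sample size grows?*

Two lines of work suggest answers. In inverse problems, smoothness of the target implies a Łojasiewicz inequality whose exponent approaches $1/2$ as the smoothness increases (Garrigos et al., 2017; Gerth & Kindermann, 2019). In the theory of scaling laws, sampling limits the benefit of smoothness for the test error (Cui et al., 2021; Bordelon et al., 2024). Neither settles the question, because (1) the first concerns a fixed operator, whereas the Gram matrix changes with $n$; and (2) the second relies on particular random feature models and spectra.

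In this paper we show that sampling imposes the same limit on the exponent for every nonzero target, however smooth.

**Contributions.**

- We prove that the training loss cannot decay polynomially faster than $t^{-2}$ uniformly in $n$ (Theorem 2.4). We assume no independence of features, no eigenvalue decay law and no label noise.
- We deduce the bound $c_n\le n^{2\theta-3/2+o(1)}$ along a subsequence (Theorem 2.5), and show that passing to a subsequence is necessary.
- We treat the three models of Liu et al. (2022). Linear regression attains the bound (Theorem 3.1). For Laplace kernel regression we find the exact exponent for every noiseless target (Theorem 3.2). Wide two-layer networks obey the same barrier (Theorem 3.3).

## 2 Main Results

Section 2.1 describes the model, Section 2.2 defines the best Uniform-LGI constants, and Section 2.3 states the barrier.

### 2.1 Setup and Notations

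Let $\varphi$ be a measurable feature map into a separable Hilbert space $\mathcal H$, with $\|\varphi(x)\|\le1$, and let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$. The samples $z_i=(x_i,y_i)$ are i.i.d. from a distribution $\mathcal D$ with $0<\mathbb Ey^2<\infty$. Neither $k$ nor $\mathcal D$ depends on $n$. We run gradient flow from $w^{(0)}=0$ on
$$\mathcal L_n(w)=\frac1{2n}\sum_{i=1}^n\big(\langle w,\varphi(x_i)\rangle-y_i\big)^2 .$$
Any other fixed initialization with positive population loss $\mathcal L_{\mathcal D}$ is covered by replacing $y$ with the initial residual.

**Notations.** We write $K=(k(x_i,x_j))_{i,j}$, $\hat K=K/n$ and $\|u\|_n^2=\frac1n\sum_iu_i^2$. In matrix expressions, a function of $z$ stands for its vector of values on the sample. The spectral projection of $\hat K$ onto $[0,\lambda]$ is $\Pi_\lambda$. The operator $Th(z)=\mathbb E_{z'}[k(x,x')h(z')]$ acts on $L^2(\mathcal D)$ and satisfies $0\preceq T\preceq I$. The spectral measure of $y$ under $T$ is $\nu$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert, $L^2(\mathcal D)$ or operator norm, as appropriate. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$.

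The residual at time $t$ is $r(t)=e^{-t\hat K}y$, and
$$\mathcal L_n(w^{(t)})=\tfrac12\|r(t)\|_n^2,\qquad \|\nabla\mathcal L_n(w^{(t)})\|=\|\hat K^{1/2}r(t)\|_n. \tag{1}$$

### 2.2 The Best Uniform-LGI Constants

As in Liu et al. (2022), $K$ will be invertible, so the training loss tends to zero.

**Definition 2.1.** For $\theta\in[1/2,1)$, the best Uniform-LGI constant is the random variable
$$c_n(\theta)=\inf_{t\ge0}\frac{\|\nabla\mathcal L_n(w^{(t)})\|}{\mathcal L_n(w^{(t)})^\theta},$$
with $0/0=\infty$. We call $\theta$ *sample-uniform* if for every $\delta>0$ there is $c>0$ such that $\mathbb P(c_n(\theta)\ge c)\ge1-\delta$ for all large $n$. Let $\theta^*$ be the infimum of the sample-uniform exponents. Let $\theta_{\mathcal D}$ be the infimum of the exponents for which $\mathcal L_{\mathcal D}$ satisfies the Uniform-LGI along its own gradient flow. An infimum over no exponents is $1$.

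**Assumption 2.2.** For every $n$, the matrix $K$ is almost surely invertible. In addition, one of the following holds.

- (i) For every $\eta>0$, $\mathbb P\big(\lambda_{\min}(K)\ge\exp(-n^\eta)\big)\to1$.
- (ii) The input has a density on a cube $\Omega\subset\mathbb R^d$ that is bounded above and away from zero, and $k$ is real analytic near $\Omega\times\Omega$.

**Example 1.** Inputs with a bounded density are $n^{-3}$-separated with probability tending to one. For Laplace and Matérn kernels, $\lambda_{\min}(K)$ is then at least an inverse polynomial in $n$ (Wendland, 2004, Theorem 12.3), so (i) holds. Case (ii) covers Gaussian and inverse multiquadric kernels.

Our analysis rests on the interpolation coefficients
$$\alpha=\hat K^{-1}y=\int_0^\infty r(t)\,dt .$$
They are linked to the exponent $3/4$ by the case $p=1$ of a known inequality (see Garrigos et al., 2017).

**Proposition 2.3.** If $p>1/2$ and $\theta=\frac12+\frac1{4p}$, then $c_n(\theta)\ge\|\hat K^{-p}y\|_n^{-1/(2p)}$.

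Indeed, Hölder's inequality gives $\|r\|_n^{2\theta}\le\|\hat K^{1/2}r\|_n\|\hat K^{-p}r\|_n^{1/(2p)}$. The last factor decreases along the flow, so the claim follows from (1).

### 2.3 Limits on the Training Loss and the Uniform-LGI Constants

We say that events $\mathcal E_n$ hold *along a subsequence* if $\limsup_n\mathbb P(\mathcal E_n)=1$.

**Theorem 2.4 (Training loss).** Under Assumption 2.2, for every $\varepsilon\in(0,1)$, each of the following holds along a subsequence:
$$\|\Pi_{n^{\varepsilon-1}}\alpha\|_n>n^{-\varepsilon}, \tag{2}$$
$$\int_{n^{1-\varepsilon}}^\infty\sqrt{\mathcal L_n(w^{(t)})}\,dt>n^{-\varepsilon}. \tag{3}$$

The proof is in Appendix A. By (3), no bound $\mathcal L_n(w^{(t)})\le Ct^{-2-\gamma}$ with fixed $C,\gamma>0$ can hold for all $t$ with probability bounded away from zero as $n\to\infty$.

The argument is by contradiction. If (2) fails, then $\alpha$ is determined early in training, while the empirical flow still follows the population flow. Hence $\alpha_i\approx g(x_i)$ for a deterministic function $g$. Under (i), a resampling argument shows that this forces the feature spans of two independent subsamples to be nearly orthogonal, once the other points are projected out. Near-orthogonality at every sample size is impossible in a separable Hilbert space. Under (ii), we track the effective dimension instead of the spans.

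**Theorem 2.5 (Uniform-LGI constants).** Under Assumption 2.2, for every $\theta\in[1/2,3/4)$ and $\varepsilon\in(0,1)$,
$$c_n(\theta)\le n^{2\theta-3/2+\varepsilon} \tag{4}$$
holds along a subsequence. In particular, $\theta^*\ge3/4$.

The proof is in Appendix B. The generalization theorem of Liu et al. (2022) has a complexity term proportional to
$$\frac{M_\delta^{1-\theta}}{(1-\theta)c_n\sqrt n},$$
where $M_\delta$ bounds the initial loss. For a fixed problem, $M_\delta$ stays away from zero. By (4), this term is at least of order $n^{1-2\theta-\varepsilon}$ for infinitely many $n$, however well $c_n$ is estimated. Thus $\theta=1/2$ yields no polynomial rate, and the rate $n^{-1/2}$ requires $\theta\ge3/4$.

**Remark 2.6.** The subsequence cannot be removed. Appendix B gives a problem satisfying Assumption 2.2 for which $c_n(1/2)\ge1/(2\log_2n)$ along another subsequence.

## 3 Applications

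We now show that the barrier is attained, and that it persists for wide networks. All proofs for this section are in Appendix C.

### 3.1 Underdetermined Linear Regression

Let $\varphi(x)=x=(\sqrt{\omega_j}\,\xi_j)_{j\ge1}\in\ell_2$, where the $\xi_j$ are independent uniform signs and
$$\omega_j=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)} .$$
Then $\|x\|=1$.

**Target function.** Take $y=\xi_1$. This is an eigenfunction of $T$, so the population loss decays exponentially and $\theta_{\mathcal D}=1/2$.

**Theorem 3.1.** This problem satisfies Assumption 2.2(i). For every $\delta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\delta$,
$$c_n(\theta)\ge c\,(n\log n)^{2\theta-3/2}\qquad\text{for all }\theta\in[1/2,3/4].$$

Hence the power of $n$ in (4) is optimal for every $\theta$. Here $\theta^*=3/4$, and the infimum is attained.

**Comparison.** The spectrum $\omega_j\asymp1/(j\log^2j)$ is a benign overfitting example of Bartlett et al. (2020). On this problem, the constants of Liu et al. (2022) give a path length bound of order at least $\sqrt n$. The exponent $3/4$ gives a bound of order one, and no smaller exponent does.

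### 3.2 Kernel Regression

Consider the Laplace kernel $k(x,x')=e^{-\|x-x'\|}$ on $[0,1]^d$, for any fixed $d\ge1$. Suppose the input density is bounded above and away from zero.

**Target function.** Let $y=f^*(x)$ for an arbitrary nonzero $f^*\in L^2$.

**Theorem 3.2.** In this setting, $\theta^*=\max\{\theta_{\mathcal D},3/4\}$.

The sample therefore inherits the population exponent exactly when that exponent is at least $3/4$.

**Comparison.** For radial kernels, Liu et al. (2022) assume that the separation distance stays bounded below as $n$ grows. Samples from a fixed distribution do not have this property. Theorem 3.2 supplies constants independent of $n$ without it, whenever the population flow satisfies some Uniform-LGI.

### 3.3 Two-layer Neural Networks

Consider
$$f(U,x)=m^{-1/2}\sum_{j=1}^mv_j\max\{u_j^\top x,0\}.$$
The $v_j$ are fixed independent uniform signs. The $u_j$ start independently from $\mathcal N(0,I/d)$ and are trained by gradient flow on the squared loss, understood as in Du et al. (2019). Assume that $x$ has a bounded density on the unit sphere, that $d\ge2$ is fixed, and that $0<\mathbb Ey^2<\infty$.

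**Theorem 3.3.** For every $\theta\in[1/2,3/4)$ and $\varepsilon\in(0,1)$, there are widths $m_0(n)$ such that (3) and (4) hold along a subsequence whenever $m=m(n)\ge m_0(n)$. Probabilities are over both the sample and the initialization.

**Comparison.** Wide networks satisfy the Uniform-LGI with $\theta=1/2$ at each fixed $n$ (Liu, Zhu & Belkin, 2020; Liu et al., 2022). Theorem 3.3 shows that taking the width very large does not make this exponent sample-uniform.

## 4 Related Works

**Optimization.** Garrigos et al. (2017) and Gerth & Kindermann (2019) relate Łojasiewicz inequalities to source conditions for a fixed operator. Velikanov & Yarotsky (2024) obtain tight convergence rates from a prescribed spectral measure. Chizat et al. (2026) prove local Łojasiewicz inequalities for Wasserstein gradient flows of kernel discrepancies. Our results identify a restriction on the spectral measures that i.i.d. sampling can produce.

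**Generalization.** The closest precedent we know is the saturation of noiseless test error in power-law random feature models (Cui et al., 2021; Bordelon et al., 2024). It occurs at the smoothness $y\in\operatorname{range}T$, which corresponds to $\theta=3/4$. Those analyses use statistical physics methods for specific feature distributions. Our lower bound concerns the training path and holds for each problem satisfying Assumption 2.2. It is compatible with the absence of saturation in the test error of early-stopped gradient flow under label noise (see Cheng et al., 2026).

**Interpolation and quadrature.** When $y=T1$, the numbers $\alpha_i/n$ are Bayesian quadrature weights. Karvonen et al. (2019) bound their size through fill and separation distances. We prove that, under Assumption 2.2(i), they cannot approach the Monte Carlo weights $1/n$ at a polynomial relative rate. Our resampling step uses classical ghost-sample symmetrization. The upper bound in Theorem 3.2 borrows the scattered-zeros method of Narcowich et al. (2005) and the duality argument of Schaback (1999).

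## 5 Conclusion

For a fixed kernel regression problem satisfying Assumption 2.2, the best polynomial order of the Uniform-LGI constant that can hold at all sample sizes is $n^{\min\{2\theta-3/2,\,0\}}$. Constants independent of $n$ first become possible at $\theta=3/4$. We do not know whether invertibility of $K$ alone suffices for the barrier. Our results do not cover feature learning, or distributions that change with $n$.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. *ICML*, 2024.
- Y. Cheng, Z. Chen, Q. Lin. Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768, 2026.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
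- H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*, 2021.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- G. Garrigos, L. Rosasco, S. Villa. Convergence of the forward-backward algorithm: beyond the worst case with the help of geometry. arXiv:1703.09477, 2017.
- D. Gerth, S. Kindermann. The Kurdyka-Łojasiewicz inequality as regularity condition. arXiv:1905.10177, 2019.
- T. Karvonen, M. Kanagawa, S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 2019.
- C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307, 2020.
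- F. Liu, H. Yang, S. Hayou, Q. Li. From optimization dynamics to generalization bounds via Łojasiewicz gradient inequality. *TMLR*, 2022.
- F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 1999.
- M. Velikanov, D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR*, 2024.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

## A Proof of Theorem 2.4

We first prove four lemmas. Constants $C,c>0$ may change between lines. They never depend on sample sizes or ridge parameters.

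Define $\Phi:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ by $(\Phi w)_i=\langle w,\varphi(x_i)\rangle$. Then $\Phi^*u=\frac1n\sum_iu_i\varphi(x_i)$ and $\hat K=\Phi\Phi^*$. The first lemma is a standard estimate for ridge regression.

**Lemma A.1.** For $\lambda>0$, put $a_\lambda=(\hat K+\lambda)^{-1}y$, $g_\lambda=(T+\lambda)^{-1}y$ and $v_\lambda=\mathbb E[g_\lambda\varphi]$. Then
$$\mathbb E\|a_\lambda-g_\lambda\|_n^2\le\frac{\|g_\lambda\|^2}{4n\lambda},\qquad \mathbb E\|\Phi^*a_\lambda-v_\lambda\|^2\le\frac{\|g_\lambda\|^2}{n}.$$

*Proof.* The vector $\xi=\Phi^*g_\lambda-v_\lambda$ is an average of centered i.i.d. terms, so $\mathbb E\|\xi\|^2\le\|g_\lambda\|^2/n$. On the sample,
$$y=\Phi v_\lambda+\lambda g_\lambda=(\hat K+\lambda)g_\lambda-\Phi\xi.$$
Hence
$$a_\lambda-g_\lambda=-(\hat K+\lambda)^{-1}\Phi\xi,\qquad \Phi^*a_\lambda-v_\lambda=\big(I-\Phi^*(\hat K+\lambda)^{-1}\Phi\big)\xi .$$
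The operators acting on $\xi$ have norms at most $1/(2\sqrt\lambda)$ and $1$. ∎

The second lemma shows that failure of (2) makes the coefficients nearly deterministic.

**Lemma A.2.** Suppose $\mathbb P(\|\Pi_{n^{\varepsilon-1}}\alpha\|_n\le n^{-\varepsilon})\ge3\delta>0$ for all large $n$. Then $y=Tg$ for a nonzero $g\in L^2(\mathcal D)$ with the following properties.

(a) We have $g=\sum_{j\ge1}g^{(j)}$, where $g^{(j)}$ is the spectral component of $g$ in $(2^{-j},2^{1-j}]$, and $\|g^{(j)}\|\le C2^{-j\varepsilon/4}$.

(b) For some $\eta\in(0,1/4)$ and all large $n$, with probability at least $\delta$,
$$\|n(K+s)^{-1}y-g\|_n\le n^{-\eta}\qquad\text{for all }s\in[0,1].$$

*Proof.* Set $\lambda=\lambda_n=n^{\varepsilon/2-1}$ and $N(\lambda)=\|g_\lambda\|$. The function $N$ is decreasing and is at least $\|y\|/2$ on $(0,1]$. By Lemma A.1 and Markov's inequality, there is an event $\mathcal E_n$ of probability at least $2\delta$ on which the assumed inequality holds together with
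$$\|y\|_n\le C,\qquad\|a_\lambda\|_n\le CN(\lambda),\qquad\|a_\lambda-g_\lambda\|_n\le Cn^{-\varepsilon/4}N(\lambda),$$
$$\|\Phi^*a_{\lambda'}-v_{\lambda'}\|\le C\sqrt\lambda\,n^{-\varepsilon/4}N(\lambda)\qquad(\lambda'=\lambda,2\lambda).$$

*Step 1: changing the ridge.* Let $0\le\lambda'\le\lambda$. At an eigenvalue $\sigma$ of $\hat K$, consider the two multipliers
$$\frac1{\sigma+\lambda'}-\frac1{\sigma+\lambda},\qquad \sqrt{\frac\sigma\lambda}\Big(\frac1{\sigma+\lambda}-\frac1{\sigma+2\lambda}\Big).$$
Both lie in $[0,1/\sigma]$. For $\sigma>n^{\varepsilon-1}$, both are at most $n^{-\varepsilon/4}/(\sigma+\lambda)$. Splitting the spectrum at $n^{\varepsilon-1}$ gives, on $\mathcal E_n$,
$$\|a_{\lambda'}-a_\lambda\|_n+\lambda^{-1/2}\|\Phi^*(a_\lambda-a_{2\lambda})\|\le Cn^{-\varepsilon/4}N(\lambda), \tag{5}$$
where $a_0=\alpha$. Since $\mathcal E_n$ is nonempty, the triangle inequality yields the deterministic bound
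$$\int\frac{\sigma\lambda^2\,d\nu(\sigma)}{(\sigma+\lambda)^2(\sigma+2\lambda)^2}=\|v_\lambda-v_{2\lambda}\|^2\le C\lambda n^{-\varepsilon/2}N(\lambda)^2 .$$
The integrand is at least $c/\lambda$ on $[\lambda/2,2\lambda]$, and $1/n\le\lambda$. For every small $u$, some $\lambda_n$ lies in $[u,2u]$. After enlarging $C$, we obtain
$$\nu((u,2u])\le Cu^{2+\varepsilon/2}N(u)^2\qquad(0<u\le1). \tag{6}$$

*Step 2: $\nu$ has no atom at zero.* Let $y_0$ be the projection of $y$ onto $\ker T$. Then $\lambda g_\lambda\to y_0$ in $L^2$, so $\|\lambda g_\lambda\|_n\to\|y_0\|$ in probability. On $\mathcal E_n$,
$$\lambda\|a_\lambda\|_n\le\lambda n^{-\varepsilon}+n^{-\varepsilon/2}\|y\|_n\to0,\qquad\lambda\|a_\lambda-g_\lambda\|_n\le Cn^{-\varepsilon/4}\|y\|\to0.$$
Therefore $y_0=0$.

*Step 3: $N$ is bounded.* Suppose $N(u)^2\le Cu^{-b}$ on $(0,1]$ for some $b\in[0,2]$. This is true for $b=2$. Put $b'=\max\{b-\varepsilon/4,0\}$. By (6) and Step 2,
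$$N(u)^2\le C\sum_{j\ge1}\frac{2^{-j(2+\varepsilon/2-b)}}{\max\{2^{-j},u\}^2}\le Cu^{-b'}\sum_{j\ge1}2^{-j(\varepsilon/2-b+b')}\le Cu^{-b'}.$$
Finitely many repetitions give $b=0$.

Now (6) shows that $g=T^{-1}y$ exists and satisfies (a). Moreover,
$$\|g_\lambda-g\|\le C\sum_j\min\{1,2^j\lambda\}2^{-j\varepsilon/4}\le C\lambda^{\varepsilon/4}.$$
So $\|g_\lambda-g\|_n\le\lambda^{\varepsilon/8}$ with probability tending to one. Combine this with the bound on $\|a_\lambda-g_\lambda\|_n$ and with (5) for $\lambda'=s/n$ to obtain (b). ∎

For a matrix $\Lambda$ with singular values $\sigma_j$, define
$$F(\Lambda)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.$$
Interlacing of singular values gives $|F(\Lambda)-F(\Lambda')|\le\operatorname{rank}(\Lambda-\Lambda')$. The next lemma shows that nearly deterministic coefficients make the interpolation map from one sample to another small in this sense.

**Lemma A.3.** Let $A,B$ be independent samples of size $m$ from a distribution $\mu$. Let $M$ be the Gram matrix of a kernel on $A\cup B$, and let $s\ge0$ be such that $M+s$ is almost surely invertible. Put
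$$\Lambda_{AB}=(M_{AA}+s)^{-1}M_{AB}.$$
Suppose that measurable functions $g,h$ satisfy $\|(M+s)^{-1}h-g\|^2\le D$ with probability at least $\delta$, in the Euclidean norm of $\mathbb R^{2m}$. For $\tau\in(0,1]$, let $q=\mu(|g|\notin[\tau,1/\tau])$. Then
$$\mathbb EF(\Lambda_{AB})\le C_\delta\big(\tau^{-4}(D+\sqrt m)+qm\big), \tag{7}$$
where $C_\delta$ depends only on $\delta$.

*Proof.* Draw a third independent sample $B'$. By Jensen's inequality, the hypothesis holds for both $(A,B)$ and $(A,B')$ with probability at least $\delta^2$. Let $a,a'$ be the two solutions $(M+s)^{-1}h$. The equations indexed by $A$ give
$$a_A+\Lambda_{AB}a_B=(M_{AA}+s)^{-1}h_A=a'_A+\Lambda_{AB'}a'_{B'} .$$
Let $P$ be the orthogonal projection of $\mathbb R^{3m}$ onto the row space of $[I,\Lambda_{AB},\Lambda_{AB'}]$. It annihilates $(a_A-a_A',a_B,-a'_{B'})$. On the event above, this vector is within $2\sqrt D$ of $v=(0,g_B,-g_{B'})$. Hence $\mathbb P(\|Pv\|^2\le4D)\ge\delta^2$.

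*Step 1: symmetrization.* Pair each index $i$ of $B$ with an index $i'$ of $B'$. Write $v=\sum_iv_i$ with $v_i=g_ie_i-g_{i'}e_{i'}$. Swapping paired points preserves the law of the samples. Thus $\|Pv\|^2$ has the same law as
$$X=\Big\|\sum_i\epsilon_iPv_i\Big\|^2,$$
where the $\epsilon_i$ are independent uniform signs.

Let $J$ consist of the $i$ with $|g_i|,|g_{i'}|\in[\tau,1/\tau]$. Put $V=\sum_{i\in J}\|Pv_i\|^2$ and $u=\sum_{i\notin J}\epsilon_iPv_i$. Given the samples and the signs outside $J$, the variable $X$ has mean $\bar X=\|u\|^2+V$ and variance
$$4\sum_{i\in J}\langle u,v_i\rangle^2+2\sum_{i\ne j\in J}\langle Pv_i,v_j\rangle^2\le8\tau^{-2}\bar X .$$
Here we used Bessel's inequality: the $v_i$ with $i\in J$ are orthogonal and have squared norm at most $2\tau^{-2}$. If $V>V_0:=8D+64\tau^{-2}\delta^{-2}$, Chebyshev's inequality bounds the conditional probability of $X\le4D$ by $\delta^2/2$. Therefore $\mathbb P(V\le V_0)\ge\delta^2/2$.

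*Step 2: from $V$ to $F$.* The formula for a row-space projection gives
$$\sum_i(P_{ii}+P_{i'i'})=F([\Lambda_{AB},\Lambda_{AB'}])\ge F(\Lambda_{AB}).$$
For $i\in J$ we have $\|Pv_i\|^2\ge\tau^2(P_{ii}+P_{i'i'})-2\tau^{-2}|P_{ii'}|$. Consequently,
$$F(\Lambda_{AB})\le\tau^{-2}V+2\tau^{-4}\sum_i|P_{ii'}|+2(m-|J|).$$
The points of $B\cup B'$ are exchangeable and $\|P\|_F^2=m$. So $\mathbb EP_{ii'}^2\le1/m$, and $\mathbb E\sum_i|P_{ii'}|\le\sqrt m$. Also $\mathbb E(m-|J|)\le2qm$. By Markov's inequality, $F(\Lambda_{AB})$ is at most the right side of (7) with probability at least $\delta^2/4$.

*Step 3: concentration.* Replacing a point of $B$ changes $\Lambda_{AB}$ by a matrix of rank at most one. Replacing a point of $A$ changes it by a matrix of rank at most three. The Efron–Stein inequality gives $\operatorname{Var}F(\Lambda_{AB})\le5m$. Chebyshev's inequality now yields (7), after enlarging $C_\delta$. ∎

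The last lemma is geometric. For a finite-dimensional subspace $W\subset\mathcal H$ and a finite set of vectors $A$, write
$$P_{A|W}=P_{W+\operatorname{span}A}-P_W,$$
where $P_W$ is the orthogonal projection onto $W$.

**Lemma A.4.** Let $A,B$ be independent samples of size $m$ from a distribution on $\mathcal H$ that gives zero mass to every finite-dimensional subspace. There are no $\gamma>0$ and deterministic subspaces $W_m$ of dimension $O(m)$ such that
$$\mathbb E\operatorname{tr}(P_{A|W_m}P_{B|W_m})=O(m^{1-\gamma}).$$

*Proof.* Suppose otherwise, and put $Q_m=\mathbb EP_{A|W_m}$. Then $0\preceq Q_m\preceq I$, $\operatorname{tr}Q_m=m$ and $\|Q_m\|_F^2=O(m^{1-\gamma})$.

Let $W'\supset W_m$ have dimension $O(m)$ and be independent of $A$. Write $P=P_{A|W_m}$, $P'=P_{A|W'}$ and $R=P_{W'}-P_{W_m}$. Both $P$ and $P'$ have rank $m$ almost surely. The range of $P$ lies in that of the projection $P'+R$, so $\|P-P'\|_F^2=2\operatorname{tr}(PR)$. Since $P-P'$ has rank at most $2m$,
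$$\mathbb E\|P-P'\|_1\le\big(4m\,\mathbb E\operatorname{tr}(Q_mR)\big)^{1/2}\le\big(4m\|Q_m\|_F\,\mathbb E\|R\|_F\big)^{1/2}=O(m^{1-\gamma/4}). \tag{8}$$

Set $U=W_m+W_{2m}$ and apply (8) to each term of the identity
$$P_{A\cup B|U}=P_{A|U}+P_{B|U+\operatorname{span}A}.$$
This gives $\|Q_{2m}-2Q_m\|_1=O(m^{1-\gamma/4})$. So $Q_m/m$ converges in trace norm along powers of two, and its limit has trace one. But $\|Q_m/m\|\le1/m$, so the limit is zero, a contradiction. ∎

**Proof of Theorem 2.4.** Suppose that (2) does not hold along a subsequence. Then Lemma A.2 applies for some $\delta>0$ and provides $g$ and $\eta$.

*Case (i).* Choose $\tau$ so that $G=\{\tau\le|g|\le1/\tau\}$ has positive probability. For large $m$, take $n=\lceil4m/\mathcal D(G)\rceil$. With probability tending to one, at least $2m$ sample points lie in $G$. Call the first $m$ of them $A$, the next $m$ of them $B$, and all remaining points $S_0$.

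Given $S_0$ and the set of indices falling in $G$, the samples $A,B$ are i.i.d. from $\mathcal D(\cdot\mid G)$. Fix a value of this conditioning for which
$$\|\alpha-g\|_n\le n^{-\eta},\qquad\lambda_{\min}(K)\ge e^{-n^\eta} \tag{9}$$
has conditional probability at least $\delta/2$. We work under this conditioning for the rest of the case.

Let $W_m$ be the span of the features of $S_0$. Eliminate the coordinates in $S_0$ from $K\alpha=ny$. This leaves $M\alpha_{A\cup B}=h$, where $M$ is the Gram matrix of $(I-P_{W_m})\varphi$ and
$$h(z)=n\big(y-k(x,S_0)K_{S_0S_0}^{-1}y_{S_0}\big).$$
Almost sure invertibility of every Gram matrix implies that the law of $\varphi(x)$ gives zero mass to finite-dimensional subspaces. The same holds conditionally on $G$, so $M$ is almost surely invertible. Lemma A.3 with $s=q=0$ and $D=n^{1-2\eta}$ gives
$$\mathbb EF(\Lambda_{AB})=\mathbb EF(\Lambda_{BA})=O(m^{1-2\eta}).$$

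With probability at least $\delta/4$, (9) holds and both values of $F$ are $O(m^{1-2\eta})$. Since $M$ is a Schur complement, $\lambda_{\min}(M)\ge\lambda_{\min}(K)$. On this event both matrices $\Lambda$ therefore have norm at most $me^{n^\eta}$. Using $\log(1+u)\le(1+\log(1+u))\frac u{1+u}$, we get for both
$$\log\det(I+\Lambda\Lambda^\top)\le\big(1+\log(1+\|\Lambda\|^2)\big)F(\Lambda)=O(m^{1-\eta}).$$

Identify $A$ and $B$ with their features. The eigenvalues of $\Lambda_{AB}\Lambda_{BA}$ are the squared cosines of the principal angles between the ranges of $P_{A|W_m}$ and $P_{B|W_m}$. They lie in $[0,1]$, so
$$\begin{aligned}\operatorname{tr}(P_{A|W_m}P_{B|W_m})&\le2\log\det(I+\Lambda_{AB}\Lambda_{BA})\\&\le\log\det(I+\Lambda_{AB}\Lambda_{AB}^\top)+\log\det(I+\Lambda_{BA}^\top\Lambda_{BA})=O(m^{1-\eta}).\end{aligned}$$
The second line uses $\det(XY^\top)^2\le\det(XX^\top)\det(YY^\top)$ with $X=[I,\Lambda_{AB}]$ and $Y=[I,\Lambda_{BA}^\top]$.

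Replacing one point changes this trace by at most one, so its variance is at most $m$. Since it is $O(m^{1-\eta})$ with probability at least $\delta/4$, its mean is also $O(m^{1-\eta})$. This contradicts Lemma A.4.

*Case (ii).* We first show that $g$ is analytic. The tensor Chebyshev coefficients of $k$ on $\Omega\times\Omega$ decay geometrically. The diagonal ones are the squared norms of the Chebyshev coefficients of $\varphi$. Thus, for some $c>0$, every function $\langle w,\varphi(\cdot)\rangle$ is uniformly within $Ce^{-cL}\|w\|$ of a polynomial of degree $L$.

By Lemma A.2(a), the sum $\sum_{j\le cL}g^{(j)}$ is such a function with $\|w\|\le C2^{cL/2}$. It is within $C2^{-\varepsilon cL/4}$ of $g$ in $L^2$. So polynomials approximate $g$ geometrically in $L^2(\Omega)$, and its Legendre series converges on a complex neighborhood of $\Omega$. Hence $g$ is analytic near $\Omega$, bounded on $\Omega$, and not identically zero. The Weierstrass preparation theorem and compactness then give $\mathcal D(|g|<\tau)\le C\tau^b$ for some $b>0$.

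Split a sample of size $n=2m$ into halves $A,B$. By Lemma A.2(b), we may apply Lemma A.3 with $M=K$, $h=ny$, $D=n^{1-2\eta}$ and $\tau=m^{-\eta/4}$. For some $\gamma>0$ and all large $m$,
$$\mathbb EF(\Lambda_{AB})\le Cm^{1-\gamma}\qquad\text{uniformly in }s\in(0,1].$$
Define
$$u_m(s)=\frac1m\mathbb E\operatorname{tr}\big[s(K_{AA}+s)^{-1}\big],\qquad R=s(K+s)^{-1}.$$
Block inversion gives
$$R_{AA}=s(K_{AA}+s)^{-1}+\Lambda_{AB}R_{BB}\Lambda_{AB}^\top .$$
Since $0\preceq R\preceq I$, the last term is dominated both by $I$ and by $\Lambda_{AB}\Lambda_{AB}^\top$. Its trace is therefore at most $2F(\Lambda_{AB})$. By symmetry between $A$ and $B$,
$$u_{2m}(s)\le u_m(s)+Cm^{-\gamma}.$$
Choose $m_0$ so large that these increments sum to less than $1/4$ over $m=2^jm_0$. Invertibility of the Gram matrix and dominated convergence give an $s>0$ with $u_{m_0}(s)<1/4$. Then $u_{2^jm_0}(s)<1/2$ for every $j$.

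On the other hand, for any finite-dimensional $W\subset\mathcal H$, the matrix $K_{AA}$ is the sum of a matrix of rank at most $\dim W$ and the Gram matrix of $(I-P_W)\varphi$. Hence
$$1-u_m(s)\le\frac{\dim W}m+\frac1s\,\mathbb E\|(I-P_W)\varphi(x)\|^2 .$$
The last term can be made arbitrarily small by the choice of $W$. So $u_m(s)\to1$, a contradiction.

This proves (2) in both cases. For (3), put $t_n=n^{1-\varepsilon}$ and apply (2) with $\varepsilon/2$. Along a subsequence,
$$\int_{t_n}^\infty\|r(t)\|_n\,dt\ge\|e^{-t_n\hat K}\alpha\|_n\ge e^{-1}\|\Pi_{1/t_n}\alpha\|_n>e^{-1}n^{-\varepsilon/2}. \tag{10}$$
By (1), this implies (3) for large $n$. ∎

## B Proofs of Theorem 2.5 and Remark 2.6

**Proof of Theorem 2.5.** Write $\ell(t)=\mathcal L_n(w^{(t)})$, $t_n=n^{1-\varepsilon}$ and $b_n=n^{2\theta-3/2+\varepsilon}$. If (4) fails, then $\dot\ell\le-b_n^2\ell^{2\theta}$.

For $1/2<\theta<3/4$, integration gives $\ell(t)\le((2\theta-1)b_n^2t)^{-1/(2\theta-1)}$. Therefore
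$$\int_{t_n}^\infty\sqrt{\ell(t)}\,dt\le C_\theta\big(b_n^2t_n^{3-4\theta}\big)^{-1/(4\theta-2)}=C_\theta n^{-\varepsilon(4\theta-1)/(4\theta-2)}\le C_\theta n^{-2\varepsilon}.$$
For $\theta=1/2$, we have $\ell(t)\le\ell(0)e^{-b_n^2t}$. The integral is then at most $2n\sqrt{\ell(0)}e^{-n^\varepsilon/2}$, and $\ell(0)$ is bounded in probability.

In both cases, the probability that (3) holds while (4) fails tends to zero. Theorem 2.4 completes the proof. ∎

**Proof of Remark 2.6.** Let $x$ be uniform on $[0,1]$ and $y=1$. Put $d_1=1$ and $d_{j+1}=8^{d_j}$, and let $\mathcal P_j$ be the partition into $d_j$ equal intervals. Define
$$k(x,x')=\sum_{j\ge1}2^{-j}\,\mathbf 1\{x,x'\text{ share a cell of }\mathcal P_j\}.$$
Distinct points give an invertible $K$. For the first $j$ with $d_j\ge n^3$, the points lie in distinct cells of $\mathcal P_j$ with probability tending to one. Then $K\succeq2^{-j}I$, so Assumption 2.2(i) holds.

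Now take $n=2^{d_j}$. With probability tending to one, no two points share a cell of $\mathcal P_{j+1}$, and each cell of $\mathcal P_j$ contains at least $n/(2d_j)$ points. The vectors that are constant on cells of $\mathcal P_j$ then form an invariant subspace of $\hat K$ containing $y$. On this subspace $\hat K\succeq2^{-j}/(2d_j)$. By (1) and $2^j\le2d_j$,
$$c_n(1/2)^2\ge2^{-j}/d_j\ge1/(2\log_2^2n).\qquad∎$$

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Let $\zeta_j\in\{\pm1\}^n$ collect the values of $\xi_j$ on the sample. Put
$$K_J=\sum_{j>J}\omega_j\zeta_j\zeta_j^\top,\qquad s_J=\sum_{j>J}\omega_j=\frac1{\log_2(J+2)}.$$
The $\omega_j$ decrease and sum to one, so $\omega_j\le1/j$. Hence
$$\mathbb E\|K_J-s_JI\|_F^2\le n^2\sum_{j>J}\omega_j^2\le n^2/J.$$
Take $J=n^3$. With probability tending to one, $K\succeq K_1\succeq aI$, where $a=s_{n^3}/2\asymp1/\log n$. This proves Assumption 2.2(i); almost sure invertibility holds because the $\zeta_j$ almost surely span $\mathbb R^n$. By (1), it also gives $c_n(1/2)\ge\sqrt{2a/n}$.

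Next we bound $\alpha$, using a rank-one computation as in Bartlett et al. (2020). Let $Z=y^\top K_1^{-1}y$. Since $y=\zeta_1$, the Sherman–Morrison formula gives
$$\|\alpha\|_n^2=\frac{n\|K_1^{-1}y\|^2}{(1+\omega_1Z)^2}\le\frac n{\omega_1^2aZ}.$$
Let $J=\lfloor n/2\rfloor$, and let $u$ be the projection of $y$ onto the orthogonal complement of $\zeta_2,\dots,\zeta_J$. Given these vectors, $\|u\|^2$ has mean at least $n/2$ and variance at most $2n$. So $\|u\|^2\ge n/4$ with probability tending to one. Also
$$\mathbb E[u^\top K_1u\mid\zeta_1,\dots,\zeta_J]=s_J\|u\|^2 .$$
By the Cauchy–Schwarz and Markov inequalities, with probability at least $1-\delta/2-o(1)$,
$$Z\ge\frac{(u^\top y)^2}{u^\top K_1u}\ge\frac{\delta n}{8s_J}\ge c\,\delta n\log n .$$
Thus $\|\alpha\|_n^2\le C/\delta$, and Proposition 2.3 bounds $c_n(3/4)$ below by a positive constant.

Finally, $\log c_n(\theta)$ is an infimum of affine functions of $\theta$, so it is concave. Therefore
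$$c_n(\theta)\ge c_n(1/2)^{3-4\theta}\,c_n(3/4)^{4\theta-2}\ge c\,(n\log n)^{2\theta-3/2}.\qquad∎$$

### C.2 Proof of Theorem 3.2

Let $\Omega=[0,1]^d$ and $\beta=(d+1)/2$. We identify $\mathcal H$ with the reproducing kernel Hilbert space of $k$. This space is $H^\beta(\Omega)$ with an equivalent norm (Wendland, 2004, Chapter 10). It is dense in $L^2$, so $\inf\mathcal L_{\mathcal D}=0$. We write $|\cdot|_{\beta,Q}$ for the Sobolev–Slobodeckij seminorm on a cube $Q$.

**Lemma C.1.** There are constants $L\in\mathbb N$ and $C$ with the following property. If $e\in H^\beta(Q)$ has a zero in each of the $L^d$ congruent subcubes of a cube $Q$, then
$$|e(x)-e(x')|\le C|e|_{\beta,Q}\|x-x'\|^{1/2}\qquad(x,x'\in Q).$$

*Proof.* The inequality is scale invariant, so let $Q$ be the unit cube. Since $H^\beta$ embeds in $C^{1/2}$, it suffices to show $\|e\|_{H^\beta}\le C|e|_{\beta,Q}$. If this fails for all $L$ and $C$, there are functions of norm one whose seminorms tend to zero and whose zeros become dense. By the Bramble–Hilbert lemma (Dupont & Scott, 1980), their distance from a fixed finite-dimensional space of polynomials tends to zero. A subsequence thus converges in $H^\beta$, and hence uniformly, to a polynomial of norm one. This polynomial vanishes everywhere, a contradiction. ∎

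**Lemma C.2.** There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ such that, for every $g\in L^2(\mathcal D)$ and all large $n$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_n}\|\hat K^{-1}Tg\|_n^2\big]\le C\log^7n\,\|g\|^2 .$$

*Proof.* Partition $\Omega$ into cubes $Q$ of side $h\asymp(\log^2n/n)^{1/d}$. Let $\mathcal E_n$ be the event that each of the $L^d$ subcubes of each $Q$ contains at least two sample points, each $Q$ contains at most $C\log^2n$ points, and the sample is $n^{-3}$-separated. Chernoff and union bounds give $\mathbb P(\mathcal E_n)\to1$.

Let $f=Tg$ and $X=\{x_1,\dots,x_{n-1}\}$, and let $e$ be $f$ minus its minimum-norm interpolant on $X$. Let $\sigma(x)$ be the distance from $\varphi(x)$ to the span of $\varphi(X)$. Block inversion gives
$$(K^{-1}f)_n=e(x_n)/\sigma(x_n)^2.$$
Put $\rho(x)=\operatorname{dist}(x,X)$. A smooth bump of height one and radius $\rho(x)$ centered at $x$ vanishes on $X$ and has squared $H^\beta$ norm at most $C/\rho(x)$. Hence $\sigma(x)^2\ge c\rho(x)$.

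On $\mathcal E_n$, the set $X$ meets every subcube. Let $b_Q$ be the sum of $|e|_{\beta,Q'}^2$ over the cubes $Q'$ within distance $\sqrt d\,h$ of $Q$. Then $\sum_Qb_Q\le C\|e\|_{\mathcal H}^2$. Apply Lemma C.1 along the segment from $x$ to its nearest point in $X$. This gives
$$e(x)^2\le Cb_Q\,\rho(x)\qquad(x\in Q).$$
In particular, $\|e\|_{L^2}^2\le Ch^{d+1}\|e\|_{\mathcal H}^2$. Since $\|e\|_{\mathcal H}^2=\langle f,e\rangle_{\mathcal H}=\mathbb E_z[ge]$, it follows that $\|e\|_{\mathcal H}^2\le Ch^{d+1}\|g\|^2$.

Only $O(\log^2n)$ points of $X$ can be nearest to a point of a given $Q$. Integrating over $x_n$ therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_n}(K^{-1}f)_n^2\,\big|\,X\big]\le C\sum_Qb_Q\int_{Q\cap\{\rho\ge n^{-3}\}}\frac{dx}{\rho(x)}\le Ch^{d+1}\|g\|^2\cdot h^{d-1}\log^3n .$$
Multiply by $n^2$ and use exchangeability of the sample. ∎

**Proof of Theorem 3.2.** Example 1 and Theorem 2.5 give $\theta^*\ge3/4$.

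At each fixed $t$, the empirical loss and gradient norm converge in probability to their values on the population flow. This follows from the law of large numbers for $\varphi\otimes\varphi$, $y\varphi$ and $y^2$. Every sample-uniform exponent is therefore valid for the population flow, and $\theta^*\ge\theta_{\mathcal D}$.

Conversely, let $\max\{\theta_{\mathcal D},3/4\}<\theta<1$ and $p=1/(4\theta-2)$. Choose $p'\in(p,1)$ with $\frac12+\frac1{4p'}>\theta_{\mathcal D}$. Integrating the population inequality with this exponent gives $\|e^{-tT}y\|^2\le Ct^{-2p'}$. Hence $\nu([0,\lambda])\le C\lambda^{2p'}$. Splitting the spectrum of $T$ at $\lambda\in(0,1]$, we can write
$$y=f_1+Tg,\qquad\|f_1\|\le C\lambda^{p'},\qquad\|g\|\le C\lambda^{p'-1}.$$
In particular, $\|g_\lambda\|\le C\lambda^{p'-1}$.

For $\lambda\ge1/n$, use $\|\Pi_\lambda y\|_n\le2\lambda\|a_\lambda\|_n$ and Lemma A.1. For $\lambda<1/n$, use $\|\Pi_\lambda y\|_n\le\|f_1\|_n+\lambda\|\hat K^{-1}Tg\|_n$ and Lemma C.2. In both cases,
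$$\mathbb E\big[\mathbf 1_{\mathcal E_n}\|\Pi_\lambda y\|_n^2\big]\le C\lambda^{2p'}\log^7(2/\lambda).$$
Summing over dyadic $\lambda$ gives $\mathbb E[\mathbf 1_{\mathcal E_n}\|\hat K^{-p}y\|_n^2]\le C$. By Markov's inequality and Proposition 2.3, $\theta$ is sample-uniform. ∎

### C.3 Proof of Theorem 3.3

The limiting tangent kernel is
$$k(x,x')=\frac{x^\top x'\,(\pi-\arccos x^\top x')}{2\pi}.$$
We use two known facts.

First, if $\|x_i\pm x_j\|\ge\rho$ for all $i\ne j$, then $\lambda_{\min}(K)\ge\rho/(100n^2)$ (Oymak & Soltanolkotabi, 2020, Corollary I.2). This condition holds almost surely for some $\rho>0$, and with probability tending to one for $\rho=n^{-3}$. So $k$ satisfies Assumption 2.2(i).

Second, fix a sample with $K$ invertible. The network residual satisfies $\dot r=-\Theta(t)r/n$, where $\sup_t\|\Theta(t)-K\|\to0$ in probability as $m\to\infty$. This is the estimate in the proofs of Lemmas 3.1–3.4 of Du et al. (2019): each neuron moves by $O(m^{-1/2})$, so a vanishing fraction of the activation patterns change.

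Put $\Delta=\sup_t\|\Theta(t)-K\|/n$ and $\lambda_0=\lambda_{\min}(\hat K)$. When $\Delta\le\lambda_0/2$, the loss tends to zero, and Duhamel's formula gives
$$\|r(t)-e^{-t\hat K}r(0)\|_n\le\Delta\,t\,e^{-\lambda_0t/2}\|r(0)\|_n .$$
By the central limit theorem, $r(0)$ converges in law to $y-Z$, where $Z$ is a centered Gaussian vector. With $t_n=n^{1-\varepsilon}$, it follows that $\int_{t_n}^\infty r(t)\,dt$ converges in law to $b-Z'$. Here $b=e^{-t_n\hat K}\alpha$, and $Z'$ is a centered Gaussian vector.

A centered scalar Gaussian density is at most $1/|v|$ at the point $v$, whatever its variance. Projecting onto $b$ therefore gives
$$\mathbb P(\|b-Z'\|_n\le u)\le4u/\|b\|_n\qquad(u\le\|b\|_n/2),$$
which also holds if the projection of $Z'$ vanishes. Take $u=\sqrt2\,n^{-\varepsilon}$ and average over the sample. For large $n$,
$$\limsup_{m\to\infty}\mathbb P\big(\text{(3) fails for the network}\big)\le\mathbb P\big(\|b\|_n\le e^{-1}n^{-\varepsilon/2}\big)+Cn^{-\varepsilon/2}.$$
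By (10), the right side tends to zero along a subsequence. Choose $m_0(n)$ so that, for all $m\ge m_0(n)$, this bound holds up to $1/n$ and the loss tends to zero with probability at least $1-1/n$. This proves (3).

The deduction of (4) in Appendix B uses only $\dot\ell=-\|\nabla\mathcal L_n\|^2$ and boundedness of $\ell(0)$ in probability. Both hold for the network, so (4) follows. ∎
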